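\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{rem}{\bf Remark}
\newtheorem{assumption}{\bf Assumption}
\newcommand{\K}{\mathcal K}
\newcommand{\R}{\mathbb R}

\title{Global tracking for underactuated ships with bounded feedback and position measurements only}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We ask whether an underactuated ship can track a reference when neither its heading nor its velocities are measured. We use the standard three degree of freedom model with known diagonal inertia and linear damping, no current, and sway mass larger than surge mass. If the inputs are bounded and the surge force is persistent, the track of the ship determines its whole state exponentially fast, whatever the yaw moment does. When the yaw damping rate is below an explicit constant, we find the best general rate and the sharp speed threshold below which a finite piece of track determines the state exactly. For references with persistent thrust and sufficient actuator margins, we then construct a bounded controller, with an optimization-based estimator, that uses only sampled positions. It gives global tracking with exponential convergence and tolerates small measurement noise. The reference need not turn. Persistent thrust is also necessary for such robust tracking to hold uniformly in the starting time.
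\end{abstract}

\section{Introduction}
Global tracking for a ship driven by a surge force and a yaw moment has been obtained by state feedback under various excitation conditions \cite{Jiang,DJP02,LPN,WL}. Recent designs also treat parking and underway docking \cite{PK,KP}. Velocity sensors can be replaced by observers \cite{FS,DJP05}. In particular, Laghrouche, Harmouche and Chitour \cite{LHC} proposed a saturated controller for references whose heading has no limit, together with a version that measures only position and heading. All these designs use the heading.

In this paper, we ask whether the heading measurement can be removed from the problem of \cite{LHC}. For a wheeled unicycle, observers without an orientation sensor are known \cite{NLN}; there the vehicle points along its track. A ship drifts sideways, so its course is not its heading. The unknown drift also acts on the yaw rate through the Munk moment, which can make a straight run unstable. An open-loop copy of the model therefore need not converge. We shall even exhibit two different motions with the same inputs and the same track for all positive times. To our knowledge, no global tracking result from position alone was available for this model.

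Our first result is that, for persistent thrust and sway mass larger than surge mass, every such ambiguity dies out exponentially. The key is an identity. If two ships have the same track and the same thrust, and their surge and sway velocities are $(u,v)$ and $(u',v')$, then
\[
|v+v'|\,|u-u'|^{c},\qquad c=\text{surge mass}/\text{sway mass},
\]
is a constant multiple of a fixed exponential of time. Our second result is that, for references with actuator margins, robust exponential tracking from position alone, uniformly in the starting time, is possible exactly when the reference thrust is persistent. This class includes powered straight runs, turns and repeated reversals, and it excludes turning on the spot. Saturation has a role in the proof: a small bounded correction cannot destroy the persistence of the thrust, so the estimator converges however large the tracking error is.

Several tools are borrowed. The form of our detectability estimate comes from Sontag and Wang \cite{SW}, and limiting equations are used as in \cite{Art}. The estimator is a moving horizon observer \cite{MM}, whose convergence follows from detectability in the manner of \cite{KM}. The saturated surge damping and the combination of position and velocity errors come from \cite{LHC}. The latter corresponds to the zero-sideslip point of Pettersen and Krsti\'c \cite{PK}.

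Section II gives the model and Section III states the problem. Section IV shows what the track reveals about the state. Section V constructs the controller and proves necessity. Section VI evaluates the constants for a benchmark vessel, and Section VII concludes.

\section{Vessel Model}
\subsection{Physical model}
Let $p\in\R^2$ be the position, $\psi\in\R/2\pi\mathbb Z$ the heading, and $u,v,r$ the surge, sway and yaw velocities. With $R_\psi$ the rotation by $\psi$, the model of \cite{LHC} is
\begin{equation}\label{S}
\begin{aligned}
\dot p&=R_\psi(u,v)^T, & \dot\psi&=r,\\
\dot u&=vr/c-au+\tau_1,\qquad & \dot v&=-cur-bv,\qquad \dot r=\kappa uv-dr+\tau_2 .
\end{aligned}
\end{equation}
In terms of the positive inertias $m_i$ and dampings $d_i$,
\[
a=\frac{d_1}{m_1},\quad b=\frac{d_2}{m_2},\quad d=\frac{d_3}{m_3},\quad c=\frac{m_1}{m_2},\quad \kappa=\frac{m_1-m_2}{m_3}.
\]
\emph{We assume throughout that $m_1<m_2$}, as for an ordinary elongated hull. Thus $0<c<1$ and $\kappa<0$. The inputs are measurable and satisfy $|\tau_i|\le\tau_{i,\max}$. We call $\tau_1$ the thrust and the function $p(\cdot)$ the track.

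\subsection{Bounded motions}
Put $a_0=\min(a,b)$ and fix
\[
\rho_1>c\,\tau_{1,\max}/a_0,\qquad \rho_2>\big(\tau_{2,\max}+|\kappa|\rho_1^2/(2c)\big)/d .
\]
The function $N=(c^2u^2+v^2)^{1/2}$ satisfies $\dot N\le-a_0N+c|\tau_1|$, and $|uv|\le N^2/(2c)$. Hence the set
\[
\K=\{(u,v,r):\ c^2u^2+v^2\le\rho_1^2,\ |r|\le\rho_2\}
\]
is forward invariant. It is reached in a time bounded in terms of the initial velocities.

A \emph{motion} is a solution $X=(p,\psi,u,v,r)$ of \eqref{S}, on some interval, with velocities in $\K$. We write
\[
\|X-X'\|=|p-p'|+\operatorname{dist}(\psi,\psi')+|u-u'|+|v-v'|+|r-r'|,
\]
where dist is the distance on the circle. A prime always denotes a second motion. Differential relations hold almost everywhere, and $C$ denotes a constant that may change from line to line.

\section{Problem Formulation}
The parameters and the applied inputs are known. The only measurements are position fixes
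\begin{equation}\label{fix}
y_j=p(jh)+\eta_j,\qquad |\eta_j|\le\bar\eta,\qquad j=0,1,\dots
\end{equation}
The aim is to make the full state follow a reference $X_{re}$, whose current state and inputs are available.

\begin{assumption}\label{A}
The reference is a motion on $[0,\infty)$ whose velocities stay in a compact subset of the interior of $\K$. Its inputs satisfy
\begin{equation}\label{C1}
\sup|\tau_{1,re}|<\tau_{1,\max},\qquad \sup|\tau_{2,re}|+|\kappa|\rho_1^2/c<\tau_{2,\max}.
\end{equation}
\end{assumption}
The second inequality plays the role of Condition C1 of \cite{LHC}: it leaves room to compensate the Munk moment $\kappa uv$.

A thrust is \emph{$(T_0,\mu_0)$-persistent} if each interval of length $T_0$ in its domain contains a subinterval $[s,t]$ with
\[
\Big|\int_s^t\tau_1\Big|\ge\mu_0 .
\]
A thrust on an unbounded interval is \emph{persistent} if this holds for some $T_0,\mu_0>0$. Nonzero constant thrusts and nonzero periodic thrusts are persistent.

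We shall use the following compactness property. Take motions on intervals exhausting an interval that contains $0$, and translate their positions so that $p(0)=0$. A subsequence converges locally uniformly, and its inputs converge weak-$*$. The inputs enter \eqref{S} additively, so the limit is a motion. The primitives of the thrusts converge locally uniformly, so $(T_0,\mu_0)$-persistence passes to the limit.

\section{Recovering the State from the Track}
We first relate thrust to movement.

\begin{lemma}\label{Lpe}
(a) There are $\alpha,C>0$ such that every motion with $(T_0,\mu_0)$-persistent thrust satisfies $\int_s^tu^2\ge\alpha(t-s)-C$ for $s\le t$.

(b) If the thrust of a motion on $[0,\infty)$ is not persistent, then for every $L>0$ there is an interval of length $L$ on which $|\dot p|\le L^{-2}$.
\end{lemma}
\begin{proof}
(a) On an interval of length at most $T_0$, the surge equation gives $|\int\tau_1|\le C\max|\dot p|$. So each interval of length $T_0$ contains a time at which $|\dot p|\ge\mu_0/C$. Since $\dot p$ is uniformly Lipschitz, the asserted bound holds with $u^2+v^2$ in place of $u^2$. The sway equation gives $\frac{d}{dt}v^2\le-bv^2+c^2\rho_2^2u^2/b$. Hence $\int v^2\le C+C\int u^2$, and (a) follows.

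(b) For each $n$ there is an interval of length $n$ on all of whose subintervals $|\int\tau_1|<1/n$. Center these intervals at $0$ and pass to a limit. The limit is a motion on $\R$ with zero thrust. Along it, $c^2u^2+v^2$ is bounded and decays at rate at least $2a_0$, so it vanishes identically. Thus $\dot p\to0$ locally uniformly along the subsequence.
\end{proof}

Define
\begin{equation}\label{star}
\gamma_*=\frac{b}{1-c}=\frac{d_2}{m_2-m_1},\qquad\text{and, if }\gamma_*>d,\qquad V_*=\sqrt{\frac{\gamma_*(\gamma_*-d)}{|\kappa|}} .
\end{equation}

\begin{theorem}\label{T1}
Fix $T_0,\mu_0>0$. Consider pairs of motions $X,X'$, starting at time $0$, with the same inputs and $(T_0,\mu_0)$-persistent thrust. Put $D(t)=\|X(t)-X'(t)\|$.

(i) For every $0\le\gamma<\gamma_*$ there is $C$ such that all these pairs satisfy
\begin{equation}\label{det}
D(t)\le Ce^{-\gamma t}D(0)+C\max_{0\le s\le t}e^{-\gamma(t-s)}|p(s)-p'(s)| .
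\end{equation}

(ii) Suppose that $\gamma_*>d$ and $\bar V<V_*$. There are $T,C$ such that all these pairs with $|\dot p|\le\bar V$ on $[0,T]$ satisfy
\begin{equation}\label{obs}
D(T)\le C\max_{0\le s\le T}|p(s)-p'(s)| .
\end{equation}

(iii) Suppose that $\gamma_*>d$ and $\mu_0/T_0<aV_*<\tau_{1,\max}$. There is such a pair on $[0,\infty)$ for which $p\equiv p'$, $|\dot p|\to V_*$, and $e^{\gamma_*t}D(t)$ has a positive limit. In this case \eqref{det} fails for every $\gamma>\gamma_*$, and \eqref{obs} fails for every $\bar V>V_*$.
\end{theorem}

\noindent\textbf{Proof of Theorem \ref{T1}.}

We begin with two motions that have the same inputs and the same track. Choose continuous lifts of the headings and put
\[
\delta=\frac{\psi-\psi'}2,\qquad \bar r=\frac{r+r'}2,\qquad (U,W)^T=R_{-(\psi+\psi')/2}\,\dot p .
\]
The velocities of $X$ (upper signs) and $X'$ (lower signs) are
\begin{equation}\label{pm}
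U\cos\delta\pm W\sin\delta,\qquad W\cos\delta\mp U\sin\delta,\qquad \bar r\pm\dot\delta .
\end{equation}
The sum of the two sway equations, and the differences of the sway, surge and yaw equations, give respectively
\begin{align}
\cos\delta\,(\dot W+bW+cU\bar r)&=(1-c)W\dot\delta\sin\delta,\label{e1}\\
\sin\delta\,(\dot U+bU-cW\bar r)&=-(1-c)U\dot\delta\cos\delta,\label{e2}\\
\sin\delta\,(c\dot W+caW+U\bar r)&=(1-c)W\dot\delta\cos\delta,\label{e3}\\
\ddot\delta+d\dot\delta&=\kappa(W^2-U^2)\sin\delta\cos\delta.\label{e4}
\end{align}
Set $\mu=(b-c^2a)/(1-c)$. This number may be positive, negative or zero.

\begin{lemma}\label{LA}
Two motions on $\R$ with the same inputs, persistent thrust and the same track coincide.
\end{lemma}
\begin{proof}
Multiply \eqref{e1} by $\sin\delta$ and subtract $c\cos\delta$ times \eqref{e3}. This eliminates $\bar r$ and gives
\[
\sin\delta\cos\delta\,\big((1+c)\dot W+\mu W\big)=W\dot\delta\,(\sin^2\delta-c\cos^2\delta).
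\]
Consequently the continuous function
\[
I=|W|^{1+c}|\cos\delta|\,|\sin\delta|^c=2^{-1-c}|v+v'|\,|u-u'|^c
\]
satisfies $\dot I=-\mu I$ wherever it is positive. It cannot reach zero from a positive value in either direction of time, so $I=I_0e^{-\mu t}$ on $\R$.

Suppose that $I_0>0$. Boundedness forces $\mu=0$. Then $|W|$, $|\sin\delta|$ and $|\cos\delta|$ are bounded away from zero. So $\delta$ stays in a compact interval, on which the relation $I=I_0$ expresses $W^2$ as a smooth function of $\delta$. For $N=(U^2+W^2)|\sin\delta|^{2-2c}$, equations \eqref{e1} and \eqref{e2} give
\[
\tfrac12\dot N+bN=(1-c)\,\frac{W^2|\sin\delta|^{2-2c}}{\sin\delta\cos\delta}\,\dot\delta .
\]
The right side is the time derivative of a bounded function of $\delta$. Thus $N$ is integrable on $\R$, although it is bounded below by a positive constant. This contradiction shows that $I\equiv0$.

Now put $N=(U^2+c^2W^2)|\sin\delta|^{2-2c}$ and work on the open set $\{N>0\}$. There $W\cos\delta=0$. At almost every time with $W=0$, equation \eqref{e2} gives $\dot N=-2bN$. Near a time with $W\ne0$ we have $\cos\delta\equiv0$, and \eqref{e2}, \eqref{e3} give $\dot N=-2bU^2-2ac^2W^2$. So $\dot N\le-2a_0N$ on $\{N>0\}$. A positive value would make $N$ unbounded in backward time. Hence $N\equiv0$, that is,
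\begin{equation}\label{same}
U\sin\delta\equiv W\sin\delta\equiv0 .
\end{equation}
By \eqref{e4}, $\ddot\delta+d\dot\delta=0$. Since $\dot\delta$ is bounded on $\R$, $\delta$ is constant. By Lemma \ref{Lpe}(a), $(U,W)\not\equiv0$. Hence $\sin\delta=0$ and $X=X'$.
\end{proof}

We also need an infinitesimal version of this lemma, on a half-line.

\begin{lemma}\label{LB}
Let $X$ be a motion on $(-\infty,0]$ with persistent thrust. Let $(\tilde p,\delta,\tilde u,\tilde v,\tilde r)$ solve the linearization of \eqref{S} along $X$, with the inputs held fixed. If $\tilde p\equiv0$ and $|\delta(t)|\le Ce^{-\gamma t}$ for some $\gamma<\gamma_*$, then this solution is zero.
\end{lemma}
\begin{proof}
The linearized kinematics give $\tilde u=v\delta$, $\tilde v=-u\delta$ and $\tilde r=\dot\delta$. The linearized sway, surge and yaw equations become
\begin{align}
\delta(\dot u+bu-cvr)&=-(1-c)u\dot\delta,\label{l1}\\
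\delta(c\dot v+cav+ur)&=(1-c)v\dot\delta,\label{l2}\\
\ddot\delta+d\dot\delta&=\kappa(v^2-u^2)\delta.\label{l3}
\end{align}
Substitute $cur=-\dot v-bv$ into \eqref{l2}. Where $v\delta\neq0$, we get $(1+c)\dot v/v+c\dot\delta/\delta=-\mu$. As before, it follows that
\begin{equation}\label{Ilin}
|v|^{1+c}|\delta|^c=I_0e^{-\mu t}\qquad(t\le0).
\end{equation}
Put $P=e^{2bt}|\delta|^{2-2c}$. Since $(1-c)\gamma<b$, we have $P\to0$ as $t\to-\infty$. Where $\delta\ne0$, multiplying \eqref{l1} by $u$ and making the same substitution gives
\begin{equation}\label{Pu}
\frac{d}{dt}(Pu^2)=-2P(v\dot v+bv^2).
\end{equation}

Suppose that $I_0>0$, so that $v$ and $\delta$ never vanish. Letting $t\to-\infty$ in \eqref{Ilin} shows that $\mu\le c\gamma$. Therefore
\[
\beta:=b-(1-c)\mu/c>0 .
\]
With $q=2(1-c^2)/c$, equation \eqref{Ilin} gives $P=P_0e^{2\beta t}|v|^{-q}$ for some $P_0>0$. Define
\[
\Theta=|v|^{-q}u^2-2\int_{|v|}^{\rho_1}s^{1-q}\,ds\ \le\ |v|^{-q}u^2 .
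\]
Then \eqref{Pu} reads
\[
\dot\Theta=-2|v|^{-q}(\beta u^2+bv^2).
\]
In particular $\dot\Theta\le-2\beta\rho_1^{-q}u^2$. By Lemma \ref{Lpe}(a), $\Theta(t_1)>0$ for some $t_1<0$. We also have $\dot\Theta\le-2\beta\Theta$. For $t\le t_1$ it follows that
\[
Pu^2\ge P_0e^{2\beta t}\Theta(t)\ge P_0e^{2\beta t_1}\Theta(t_1)>0 .
\]
This contradicts $P\to0$.

Hence $I_0=0$ and $v\delta\equiv0$. By \eqref{Pu}, $Pu^2$ is constant on each component of $\{\delta\ne0\}$. It tends to zero at the left end of the component, whether that end is finite or not. Thus $u\delta\equiv0$ too. By \eqref{l3}, $\delta$ is a linear combination of $1$ and $e^{-dt}$. It vanishes on the nonempty open set $\{u\neq0\}$, so $\delta\equiv0$.
\end{proof}

\emph{Part (i).} Suppose that \eqref{det} fails with $C=n$, for a pair $X_n,X_n'$ at a time $t_n$. It still fails if $t_n$ is replaced by a maximizer of $e^{\gamma s}D_n(s)$ on $[0,t_n]$. Make this replacement. Gronwall's inequality gives $D_n(t)\le e^{Lt}D_n(0)$ with a fixed $L$, so $t_n\to\infty$. Shift $t_n$ to $0$, and let $\varepsilon_n$ be the distance at the new time $0$. Then
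\begin{equation}\label{blow}
D_n(s)\le\varepsilon_ne^{-\gamma s},\qquad |p_n(s)-p_n'(s)|\le\frac{\varepsilon_n}{n}e^{-\gamma s}\qquad(-t_n\le s\le0).
\end{equation}
Headings and velocities range over a compact set, so $\varepsilon_n\le\varepsilon_n/n+C$. After extraction, $\varepsilon_n$ converges and both motions converge locally uniformly on $(-\infty,0]$.

Suppose first that $\varepsilon_n\to0$. On each compact interval, for large $n$, take the heading difference in $(-\pi,\pi)$. The inputs cancel in the equation for $(X_n-X_n')/\varepsilon_n$. This is a linear equation whose matrix converges locally uniformly to the Jacobian of \eqref{S} along the limit motion. A subsequence therefore converges to a solution of the linearized system of norm one at time $0$. By \eqref{blow}, this contradicts Lemma \ref{LB}.

This already proves a local statement: \emph{there are $\varepsilon_0,C>0$ such that \eqref{det} holds whenever $D\le\varepsilon_0$ on $[0,t]$.} Indeed, failure for $\varepsilon_0=1/n$ and $C=n$ would produce the sequence just excluded.

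Suppose now that $\lim\varepsilon_n>0$. The limit motions have the same inputs and track on $(-\infty,0]$, and they differ at $0$. Their distance tends to zero at $-\infty$, since otherwise a limit of translates would contradict Lemma \ref{LA}. Choose $s_1$ such that the distance is at most $\varepsilon_0$ on $(-\infty,s_1]$. Apply the local statement on $[s_0,s_1]$ and let $s_0\to-\infty$. The motions agree at $s_1$, hence at $0$. This contradiction proves (i).

\emph{Part (ii).} Choose $d<\gamma_1<\gamma<\gamma_*$ with $|\kappa|\bar V^2\le\gamma_1(\gamma_1-d)$. Fix $T$ and suppose that no constant works in \eqref{obs}. Take pairs with $D_n(T)>n\max|p_n-p_n'|$. Pass to a limit on $[0,T]$, dividing the differences by $D_n(T)$ if this number tends to zero. We obtain either two distinct motions with the same track, or a nonzero solution of the linearized system with $\tilde p\equiv0$. Let $D$ be their distance or its norm. In both cases $D(0)>0$, and (i) gives
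\begin{equation}\label{up}
D(T)\le Ce^{-\gamma T}D(0).
\end{equation}
Put $\Lambda=|\dot\delta|+(\gamma_1-d)|\sin\delta|$ in the first case, and replace $\sin\delta$ by $\delta$ in the second. By \eqref{pm} or its linearization, $\Lambda$ and $D$ are comparable, with constants independent of $T$. By \eqref{e4},
\[
\dot\Lambda\ge-d|\dot\delta|-\gamma_1(\gamma_1-d)|\sin\delta|-(\gamma_1-d)|\dot\delta|=-\gamma_1\Lambda ,
\]
and \eqref{l3} gives the same inequality in the second case. Thus $D(T)\ge C^{-1}e^{-\gamma_1T}D(0)$. For large $T$ this contradicts \eqref{up}.

\emph{Part (iii).} We seek two mirror-image motions on a straight track, with $\psi=-\psi'=\delta$, $W=\bar r=0$ and $\tau_2=0$. Equations \eqref{e1} and \eqref{e3}, and the sum of the yaw equations, then hold automatically. Equations \eqref{e2} and \eqref{e4} hold if
\[
\dot\delta=-g\tan\delta,\qquad \dot g=\frac{g^2}{\cos^2\delta}-dg-|\kappa|U^2\cos^2\delta,\qquad \dot U=\big((1-c)g-b\big)U .
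\]
This system has the equilibrium $(\delta,g,U)=(0,\gamma_*,V_*)$. Its Jacobian there is block diagonal, with blocks
\[
-\gamma_*\qquad\text{and}\qquad\begin{pmatrix}2\gamma_*-d&-2|\kappa|V_*\\(1-c)V_*&0\end{pmatrix}.
\]
The second block has positive trace and determinant. So the stable manifold is a curve tangent to the $\delta$ axis. Along a nonconstant solution on it, $\dot\delta/\delta+\gamma_*$ decays exponentially, and $e^{\gamma_*t}\delta$ has a nonzero limit.

Define the velocities by \eqref{pm} and the thrust by $\tau_1=\dot u-vr/c+au$. By \eqref{e3} the two motions have the same thrust, and $\tau_1\to aV_*$. Also $cV_*<\rho_1$. After a shift of time, the thrust is within its bound and $(T_0,\mu_0)$-persistent, and the velocities lie in $\K$. This proves (iii). \hfill$\square$

\begin{rem}
The yaw equation was not used to obtain \eqref{same}. Thus two motions on $\R$ with the same track and thrust have the same heading whenever they move, even if their yaw moments are not assumed equal.
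\end{rem}

\section{Tracking without Heading or Velocity Measurement}
\begin{theorem}\label{T2}
Let Assumption \ref{A} hold and let $\tau_{1,re}$ be persistent. For every sufficiently small sampling period $h$, there is a causal controller using only the measurements \eqref{fix} with the following properties. Its inputs always satisfy $|\tau_i|\le\tau_{i,\max}$. There are $\lambda,C,\eta_0>0$ and a nondecreasing function $B$, with $B(E)\le CE$ for small $E$, such that
\begin{equation}\label{track}
\|X(t)-X_{re}(t)\|\le B\big(\|X(0)-X_{re}(0)\|\big)e^{-\lambda t}+C\bar\eta\qquad(t\ge0)
\end{equation}
for every initial state, with velocities in $\K$ or not, and every $\bar\eta\le\eta_0$. The same $h,\lambda,C,\eta_0,B$ serve for all forward time shifts of the reference.
\end{theorem}

\noindent\textbf{Proof of Theorem \ref{T2}.}

Let $\tau_{1,re}$ be $(T_0,2\mu_0)$-persistent. Choose $U_1,U_2>0$ so that $2U_1$ and $2U_2$ are smaller than the respective margins in \eqref{C1}, and $2U_1T_0\le\mu_0$. We shall ensure that $|\tau_1-\tau_{1,re}|\le2U_1$. The applied thrust is then $(T_0,\mu_0)$-persistent, whatever the measurements are.

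\emph{The estimator.} Fix $0<\gamma<\gamma_*$. Let $T$ be a multiple of $h$ and put $t_k=kT$. The estimate $\hat X$ starts from $X_{re}(0)$ and follows \eqref{S}, with the applied inputs, between the times $t_k$. At time $t_{k+1}$, choose a motion $X'$ on $[t_k,t_{k+1}]$, with the inputs that were applied there, minimizing
\begin{equation}\label{cost}
\mathcal C_k(X')=e^{-\gamma T}\|X'(t_k)-\hat X(t_k)\|+\max_{t_k\le jh\le t_{k+1}}|p'(jh)-y_j| .
\end{equation}
Then reset $\hat X(t_{k+1})=X'(t_{k+1})$. A minimizer exists because the cost is continuous in $X'(t_k)$ and has compact sublevel sets. We keep a real lift of $\hat\psi$, and at each reset choose a lift nearest to the previous value. Put $f=\|\hat X-X\|$.

\begin{lemma}\label{Lest}
For small $h$ there is $C_*$, independent of $T$, such that
\[
f(t_{k+1})\le2C_*\big(e^{-\gamma T}f(t_k)+\bar\eta\big)
\]
whenever the true velocities lie in $\K$ at time $t_k$.
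\end{lemma}
\begin{proof}
For a pair as in Theorem \ref{T1}, put $D_\gamma=\max_{[0,T]}e^{\gamma s}D(s)$. Since $|\dot p-\dot p'|\le CD$, inequality \eqref{det} gives
\[
D_\gamma\le CD(0)+Ce^{\gamma T}\max_{0\le jh\le T}|p(jh)-p'(jh)|+Che^{\gamma h}D_\gamma .
\]
For small $h$ the last term can be absorbed, so
\[
D(T)\le C_*\Big(e^{-\gamma T}D(0)+\max_{0\le jh\le T}|p(jh)-p'(jh)|\Big).
\]
Apply this on $[t_k,t_{k+1}]$ to the true motion $X$ and the minimizer $X'$. The triangle inequality gives $f(t_{k+1})\le C_*(\mathcal C_k(X)+\mathcal C_k(X'))$. Finally, $\mathcal C_k(X')\le\mathcal C_k(X)\le e^{-\gamma T}f(t_k)+\bar\eta$.
\end{proof}

\emph{The controller.} Write $\mathbf e(\psi)=(\cos\psi,\sin\psi)^T$, $\mathbf e_{re}=\mathbf e(\psi_{re})$ and $J=R_{\pi/2}$. Put
\[
\Pi=R_\psi(cu,v)^T,\qquad Z=p+\Pi/b,\qquad \xi=b/c-a .
\]
The point $Z$ is the zero-sideslip point \cite{PK}. From $\dot\Pi=R_\psi(c\tau_1-cau,-bv)^T$ we get
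\begin{equation}\label{Z}
\dot Z=\frac cb(\tau_1+\xi u)\,\mathbf e(\psi).
\end{equation}
Let $\dot Q=T(\Pi_{re}-Q)$ with $Q(0)=\Pi_{re}(0)$. Then $|Q-\Pi_{re}|\le C/T$, with $C$ independent of $T$, and $\ddot Q$ is bounded. Let $\chi$ be a smooth $T$-periodic function with values in $[0,1]$, equal to $0$ near the times $t_k$ and to $1$ at distance at least $1$ from them. With $K=2\rho_1^2/c$, define
\[
M_k=\int_{t_k}^{t_{k+1}}\Big(K\mathbf e_{re}\mathbf e_{re}^T+\chi\,(J\dot Z_{re})(JQ)^T\Big)dt .
\]

\begin{lemma}\label{LM}
For large $T$, we have $w^TM_kw\ge1$ for every $k$ and every unit vector $w$.
\end{lemma}
\begin{proof}
We omit the subscript $re$. Replacing $\chi$ by $1$ and $Q$ by $\Pi$ changes $M_k$ by an amount bounded independently of $T$. The integral of $(w\cdot J\dot\Pi)(w\cdot J\Pi)$ is also bounded independently of $T$, since the integrand is the derivative of a bounded function. So $\dot Z$ may be replaced by $\dot p$. With $w_1=w\cdot\mathbf e$ and $w_2=w\cdot J\mathbf e$, the remaining integrand is
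\[
Kw_1^2+(uw_2-vw_1)(cuw_2-vw_1)\ge\Big(K-\frac{2v^2}{c}\Big)w_1^2+\frac c2u^2w_2^2\ge\frac c2u^2 .
\]
Lemma \ref{Lpe}(a) now gives $w^TM_kw\ge c\alpha T/2-C$.
\end{proof}

Fix $T$ so that Lemma \ref{LM} applies and $2C_*e^{-\gamma T}\le1/2$. For a scalar or a vector $x$, let $\sigma(x)=x/\max(1,|x|)$. Hats denote quantities computed from $\hat X$. Let $\epsilon>0$ be a small gain, and define on $[t_k,t_{k+1})$
\[
S_k=\sigma\big(\hat Z(t_k)-Z_{re}(t_k)\big),\qquad \nu=-\epsilon K\,\mathbf e_{re}\cdot S_k,\qquad \theta=-\epsilon\chi\,(JQ)\cdot S_k .
\]
Here $\nu$ is a speed correction and $\theta$ is a heading correction. The cutoff makes $\theta$ continuously differentiable, and $|\nu|+|\theta|+|\dot\theta|+|\ddot\theta|\le C\epsilon|S_k|$. All four quantities are computed from the current reference state and inputs, $Q$ and $S_k$. The control law is
\begin{equation}\label{law}
\begin{aligned}
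\tau_1&=\tau_{1,re}-U_1\sigma\Big(\frac{\xi(\hat u-u_{re})}{U_1}\Big)+\frac bc\nu,\\
\tau_2&=\tau_{2,re}+\kappa(u_{re}v_{re}-\hat u\hat v)+\ddot\theta+d\dot\theta
-U_2\sigma\big(d(\hat\psi-\psi_{re}-\theta)+\hat r-r_{re}-\dot\theta\big).
\end{aligned}
\end{equation}
For small $\epsilon$ we have $|b\nu/c|\le U_1$ and $|\ddot\theta+d\dot\theta|\le U_2$. By \eqref{C1}, the inputs respect their bounds as long as the estimated velocities lie in $\K$. These velocities cannot leave $\K$, either between or at resets. So the closed loop is defined for all time, the input bounds always hold, and $|\tau_1-\tau_{1,re}|\le2U_1$.

\emph{Convergence.} Put $E=\|X(0)-X_{re}(0)\|$. Call a function of time \emph{negligible} if its norm has a bound of the form \eqref{track}, for some $\lambda,C,\eta_0,B$ as in the theorem. For sequences, use $t=t_k$. Suppose that $x\ge0$, that $x(0)$ is bounded by such a function $B(E)$, and that
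\begin{equation}\label{comp}
\dot x\le-\ell\min(1,x)+g\qquad\text{or}\qquad x_{k+1}\le x_k-\ell\min(1,x_k)+g_k,
\end{equation}
with $\ell>0$ and $g$ negligible. Then $x$ is negligible. Indeed, after decreasing $\eta_0$, we have $g\le\ell/2$ after a time bounded in terms of $E$. After a further such time, $x\le1$ and the inequality is linear. For small $E$ it is linear from the start.

\emph{Step 1: the estimate.} The true velocities enter $\K$ in a time bounded in terms of $E$. By Assumption \ref{A}, this time is zero for small $E$. Until then the resets are also bounded in terms of $E$, as one sees by comparing the minimizer of \eqref{cost} with the motion issued from $\hat X(t_k)$. Lemma \ref{Lest} and Gronwall's inequality show that $f$ is negligible. Once $f$ stays below $\pi/2$, our rule for lifts keeps $\hat\psi$ within $f$ of one fixed continuous lift of $\psi$. We use that lift from now on, so that $\hat\psi-\psi$ is negligible.

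\emph{Step 2: the heading.} Put $e_\psi=\psi-\psi_{re}-\theta$ and $z=\dot e_\psi+de_\psi$. By \eqref{law} and Step 1, $\dot z=-U_2\sigma(z)$ up to a negligible term. By \eqref{comp}, $z$ is negligible. So are $e_\psi$ and $\dot e_\psi$.

\emph{Step 3: the velocities.} Put $e_u=u-u_{re}$, $e_v=v-v_{re}$ and $e_r=r-r_{re}=\dot e_\psi+\dot\theta$. Then
\[
\dot e_u=\frac{re_v+v_{re}e_r}{c}-ae_u+\tau_1-\tau_{1,re},\qquad \dot e_v=-c(re_u+u_{re}e_r)-be_v .
\]
We can write $U_1\sigma(\xi e_u/U_1)=s\xi e_u$ with $0\le s\le1$, and $a+s\xi\ge\min(a,b/c)\ge a_0$. The terms in $r$ cancel in the derivative of $N=(c^2e_u^2+e_v^2)^{1/2}$. Therefore
\begin{equation}\label{vel}
\dot N\le-a_0N+C\epsilon|S_k|+g\qquad\text{on }[t_k,t_{k+1}),
\end{equation}
with $g$ negligible and $C$ independent of $\epsilon$. Recall that $|S_k|\le1$. For small $\epsilon$ and $\eta_0$, it follows that $|\xi(\hat u-u_{re})|\le U_1$ after a time bounded in terms of $E$. This time is zero for small $E$. From then on, the saturation in $\tau_1$ is inactive.

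\emph{Step 4: the position.} Put $\tilde Z=Z-Z_{re}$. By \eqref{Z} and Steps 1--3, up to a negligible term,
\begin{align*}
\dot{\tilde Z}&=\Big(\frac cb(\tau_{1,re}+\xi u_{re})+\nu\Big)\mathbf e(\psi_{re}+\theta)-\dot Z_{re}\\
&=\nu\,\mathbf e_{re}+\theta J\dot Z_{re}+O(\epsilon^2|S_k|^2).
\end{align*}
Write $\tilde Z_k=\tilde Z(t_k)$. The difference $S_k-\sigma(\tilde Z_k)$ is negligible. Integrating over one window gives
\[
\tilde Z_{k+1}=\tilde Z_k-\epsilon M_k\sigma(\tilde Z_k)+O\big(\epsilon^2|\sigma(\tilde Z_k)|\big)+g_k,
\]
with $g_k$ negligible. The matrices $M_k$ are uniformly bounded, so Lemma \ref{LM} yields
\[
|x-\epsilon M_k\sigma(x)|^2\le|x|^2-2\epsilon|x|\,|\sigma(x)|+C\epsilon^2|\sigma(x)|^2 .
\]
For small $\epsilon$ we obtain
\[
|\tilde Z_{k+1}|\le|\tilde Z_k|-\frac\epsilon2\min(1,|\tilde Z_k|)+|g_k| .
\]
By \eqref{comp}, $\tilde Z_k$ is negligible. So are $S_k$, $\theta$, $\dot\theta$ and $\tilde Z(t)$, and then $N$ by \eqref{vel}. The heading and velocity errors are thus negligible, and so is $p-p_{re}=\tilde Z-(\Pi-\Pi_{re})/b$. This is \eqref{track}.

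The reference entered the constants only through its margins in Assumption \ref{A} and its persistence constants. These remain valid after a forward time shift. \hfill$\square$

\medskip
The hypothesis on the thrust cannot be weakened, even locally and even if the position is measured continuously.

\begin{theorem}\label{T3}
Let $X_{re}$ be a motion on $[0,\infty)$. Suppose that there are $C,\lambda,\eta_0>0$ with the following property. For every $t_0\ge0$, some causal controller started at $t_0$, measuring only the position with error at most $\bar\eta$, achieves
\[
\|X(t)-X_{re}(t)\|\le Ce^{-\lambda(t-t_0)}\|X(t_0)-X_{re}(t_0)\|+C\bar\eta\qquad(t\ge t_0)
\]
whenever the initial error and $\bar\eta$ are at most $\eta_0$. Then $\tau_{1,re}$ is persistent.
\end{theorem}
\begin{proof}
Suppose not, and let $L>1$. By Lemma \ref{Lpe}(b), there is $t_0$ such that $|p_{re}(t)-p_{re}(t_0)|\le1/L$ on $[t_0,t_0+L]$. With zero initial error and zero noise, the controller must keep $X=X_{re}$. Hence it applies the reference inputs as long as its measurements are those of $p_{re}$.

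Let $X$ be the reference rotated through a small angle $\varphi>0$ about $p_{re}(t_0)$. It solves \eqref{S} with the reference inputs, its initial error is $\varphi$, and $|p-p_{re}|\le\varphi/L$ on $[t_0,t_0+L]$. Take the noise to be $p_{re}-p$ on this interval and zero afterwards. Then $X$ is the closed-loop solution on the interval, and its heading error remains $\varphi$. Thus $1\le Ce^{-\lambda L}+C/L$, which is false for large $L$.
\end{proof}

\section{Numerical Example}
The monohull used in \cite{LHC} has, in SI units,
\[
m_1=1.2\cdot10^5,\quad m_2=1.729\cdot10^5,\quad m_3=6.36\cdot10^7,
\]
\[
d_1=2.15\cdot10^4,\quad d_2=9.7\cdot10^4,\quad d_3=8.02\cdot10^6 .
\]
Formula \eqref{star} gives $\gamma_*\approx1.83\ \mathrm{s}^{-1}$, which exceeds $d\approx0.126\ \mathrm{s}^{-1}$, and $V_*\approx61\ \mathrm{m/s}$. The corresponding surge force is $d_1V_*\approx1.3$ MN.

Here $a<b$, and every motion satisfies $|\dot p|\le\rho_1/c$. If the maximal surge force is below $d_1V_*$, we may therefore choose $\rho_1<cV_*$. By Theorem \ref{T1}(ii), a sufficiently long piece of track then determines the state of every motion with persistent thrust and known inputs. If the maximal force is above $d_1V_*$, the ambiguous pair of Theorem \ref{T1}(iii) exists. All realistic speeds of this vessel lie below the threshold.

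\section{Conclusion}
For the model \eqref{S} with $m_1<m_2$ and references satisfying Assumption \ref{A}, position fixes suffice for bounded, robust exponential tracking, uniformly in the starting time, exactly when the reference thrust is persistent. In that case the tracking is global. The estimator requires a nonconvex minimization in six variables once per window, and the detectability constants are obtained by compactness. It remains open to find an explicit recursive observer with the same global property, and to treat unknown currents.

\end{document}
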